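\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\mS{\mathcal{S}}
\def\mA{\mathcal{A}}
\def\mP{\mathcal{P}}
\def\mN{\mathcal{N}}
\def\mF{\mathcal{F}}
\def\E{\mathbb{E}}
\def\bx{\bm{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Cost of Learning an Uncertain Objective Function from Total-Cost Readings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust optimization under objective functional uncertainty (ObRO) hedges against a stage cost of unknown shape. This paper determines the worst-case cost of that ignorance when an operator schedules on $N$ days and obtains, each day, only one noisy reading of the average stage cost. The noise is independent and sub-Gaussian at a fixed level, and the daily problems are arbitrary but fixed in advance.
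For the univariate Lipschitz uncertainty set of ObRO, we give a policy whose expected cumulative excess over the wait-and-see cost is $O(N^{3/4}\log^{7/4}N)$, for any number of timeslots per day. The exponent is optimal if the reference function has slope bounded away from zero and a day has at least $N^{1/4}$ timeslots.
We also determine the minimax excess for every nondegenerate Hilbert-space uncertainty ball with a compact feature set, up to factors polylogarithmic in $N$ and in a covering number of the features.
For independent and identically distributed days, Thompson sampling attains these upper rates on average over its prior, with one nominal solve per day. The results are applied to battery scheduling.
\end{abstract}

\section{Introduction}\label{secintro}
Robust optimization protects a decision against errors in the model from which it is computed \cite{bental}. The error may affect a whole function, such as the utility function in preference robust optimization \cite{armbruster}. Song et al.\ \cite{song} recently proposed robust optimization under objective functional uncertainty (ObRO), in which the cost function ranges over a Lipschitz neighborhood of a reference curve and has no prescribed shape. Their motivation is a battery energy storage system (BESS) that ages differently in the field than in the laboratory. They interpret the gap between here-and-now and wait-and-see decisions as the cost of not knowing the aging mechanism, but do not quantify it.

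A battery is scheduled on thousands of days, so its operator can learn. However, a capacity measurement shows only the wear accumulated over a schedule. It does not show which power levels caused the wear. Moreover, the operator can only run schedules that are feasible on the given day, and must pay for each of them.

Two streams of bandit theory address parts of this problem. The first observes a nonparametric function at one point per round. Up to logarithms, the optimal regret is $N^{2/3}$ for univariate Lipschitz functions \cite{kleinberg}, and it is also known for Sobolev balls \cite{scarlett,valko,vakili}. The second observes sums, but assumes finitely many unknown parameters \cite{dani,cohen,efroni}. Averages of a nonparametric function over the cells of a partition were treated in \cite{zhang}.

Nevertheless, these results do not determine the rate for long schedules and arbitrary feasible sets. A piece-wise linear (PWL) model with $K$ breakpoints has error $1/K$, but extrapolation between schedules can amplify a model error by $\sqrt K$ \cite{lattimore}. The resulting regret bound is $K\sqrt N+N/\sqrt K$, which is at best $N^{5/6}$. Kernel methods \cite{valko,camilleri} give $N^{3/4}\sqrt{\log|\mS|}$ for a set $\mS$ of schedules, where $\log|\mS|$ grows linearly with the number of timeslots. Tuned to an accuracy $\varepsilon$, they pay the product of an effective dimension $\varepsilon^{-2}$ and the entropy $\varepsilon^{-1}$ of a net of schedules. This leads to $N^{4/5}$, the best bound independent of the number of timeslots that we can extract from earlier work.

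This paper shows that the largest dimension and the largest entropy never have to be paid together. It makes three contributions.

1) For the univariate uncertainty set of \cite{song}, we prove the regret bound $O(N^{3/4}\log^{7/4}N)$ for any number of timeslots and any sequence of daily problems fixed in advance, under independent sub-Gaussian noise. A lower bound of order $N^{3/4}$ holds when the reference slope is bounded away from zero and there are at least $N^{1/4}$ timeslots (Theorem~\ref{thm-obro}).

2) We give a formula for the minimax regret of every nondegenerate Hilbert-space ball with a compact feature set, up to logarithms of $N$ and of a covering number (Theorem~\ref{thm-minimax}). For Sobolev balls it shows that total-cost readings have a worse exponent than pointwise readings exactly when the smoothness exceeds the number of variables. Lipschitz functions of $p$ variables behave differently: the number of days needed can be as large as $\varepsilon^{-2-p-p^2/2}$, up to logarithms (Theorem~\ref{thm-multi}).

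3) The policy behind these upper bounds enumerates schedules. For independent and identically distributed (i.i.d.) days, we prove that Thompson sampling attains the same upper rates on average over any prior. It solves one nominal problem per day (Theorem~\ref{thm-ts}).

The proofs use Maurey's sampling argument \cite{pisier,carl}, Auer's separation of data into independent layers \cite{auer}, and the information-ratio method \cite{russo,dong}. Chaining has appeared in bandit analysis in \cite{contal,gouverneur}. The new ingredient is a chain of comparisons between feasible schedules in which the dimension decreases as the entropy increases, with a separate regression at each level.

Section~\ref{secformu} states the problem. Section~\ref{secmethod} presents the policy and its regret. Section~\ref{secsolver} treats Thompson sampling, Section~\ref{seccase} turns to BESS scheduling, and Section~\ref{secconclu} concludes.

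\section{Problem formulation}\label{secformu}
Let $Z$ be a set of operating points. A schedule is a list $\bx=(x_1,\dots,x_T)\in Z^T$. On day $k=1,\dots,N$, where $N\ge2$, the operator faces
\begin{equation}\label{problem}
 \min_{\bx\in\mS_k}~V_k(f,\bx)=c_k(\bx)+\frac1T\sum\nolimits_{t=1}^T f(x_t).
\end{equation}
The model has three components.

1) Daily data. The feasible set $\mS_k\ne\emptyset$ and the cost $c_k$, which is bounded below, are revealed at the start of day $k$. No convexity or other structure is required.

2) Objective function. The function $f$ is the same on all days. It is only known to lie in a set $\mF$ around a reference function $f^0$. The main example is the set of \cite{song} on $Z=[0,1]$,
\begin{align}\label{nbhd}
 \mN(f^0)=\Big\{f:~&\|f-f^0\|_\infty\le\delta,~\int_0^1|f-f^0|\le d,\notag\\
 &|f(a)-f(b)|\le L|f^0(a)-f^0(b)|~\forall a,b\Big\},
\end{align}
where $f^0$ is Lipschitz, $\delta,d>0$ and $L>1$.

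3) Reading. After running $\bx^k\in\mS_k$, the operator observes the single number
\begin{equation}\label{reading}
 y_k=\frac1T\sum\nolimits_{t=1}^T f(x^k_t)+\xi_k .
\end{equation}
A policy chooses $\bx^k$, possibly at random, from the information available at that time. It may depend on $N$.

\begin{assumption}\label{as-data}
The sequence $(\mS_k,c_k)$ is fixed in advance. The noises $\xi_k$ are independent, and $\E e^{\lambda\xi_k}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.
\end{assumption}

\begin{definition}[Regret]
The regret of a policy is
\[
 R_N=\E\sum\nolimits_{k=1}^N\Big[V_k(f,\bx^k)-\inf_{\bx\in\mS_k}V_k(f,\bx)\Big].
\]
The minimax regret $R_N^*(\mF)$ is the infimum over policies of the supremum of $R_N$ over $T$, over $f\in\mF$, and over all data and noises satisfying Assumption~\ref{as-data}.
\end{definition}

\begin{remark}
The benchmark in $R_N$ is the wait-and-see operator who knows the true $f$. The objective in \cite{song} also contains a penalty that depends only on $f$, and this term cancels in $R_N$. All lower bounds below use Gaussian noise and the same known problem on every day.
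\end{remark}

\section{The solution method}\label{secmethod}
\subsection{The algorithm details}
We work with a general Hilbert-space model, which will be shown to cover \eqref{nbhd} after scaling.

\begin{assumption}\label{as-hilbert}
There are a real Hilbert space $H$ and a known map $\phi:Z\to H$ such that $\phi(Z)$ is a compact subset of the unit ball, and $f(z)=f^0(z)+\ip{\theta}{\phi(z)}$ for some $\|\theta\|\le1$.
\end{assumption}

We absorb $f^0$ into $c_k$ and subtract its contribution from $y_k$. With $u(\bx)=\frac1T\sum_t\phi(x_t)$, this gives
\[
 V_k(f,\bx)=c_k(\bx)+\ip{\theta}{u(\bx)},\quad y_k=\ip{\theta}{u(\bx^k)}+\xi_k .
\]
Every $u(\bx)$ lies in the totally bounded set $U=\operatorname{conv}\phi(Z)$.

We may assume that $\mS_k$ is finite. Indeed, split $U$ into finitely many cells of diameter at most $1/N$, and keep from each occupied cell one schedule whose known cost is within $1/N$ of the infimum in that cell. This loses at most $2/N$ per day.

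\begin{definition}[Aggregate dimension]
For $\tau>0$, let $r(\tau)$ be the least dimension of a subspace of $H$ that is within distance $\tau$ of every $\phi(z)$. The aggregate dimension is
\begin{equation}\label{defD}
 D(\varepsilon)=\max\big\{s\,r(\varepsilon\sqrt s):~s\in\mathbb N,~1\le s\le r(\varepsilon\sqrt s)\big\},
\end{equation}
with $\max\emptyset=0$.
\end{definition}

Both $r$ and $D$ are finite and nonincreasing, and they vanish at arguments $\ge1$. Fix a $\frac1{2N}$-net of $\phi(Z)$ with $M$ points, and put
\[
 \ell=\ln(6MN),\quad Q=\lceil\log_2N\rceil,\quad \varepsilon_q=2^{-q}.
\]
The letters $c,C$ denote positive universal constants. The following lemma drives both algorithms in this paper.

\begin{lemma}[Dimension against entropy]\label{lem-chain}
Let $\varepsilon=\varepsilon_q$ with $1\le q\le Q$. There are an integer $J$ with $J+1\le3\ell$, successively finer finite partitions $\mP_{-1}=\{U\},\mP_0,\dots,\mP_J$ of $U$, and subspaces $F_j$ of dimension $d_j$ such that, for $0\le j\le J$:
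\begin{itemize}
\item[(a)] $\ln|\mP_j|\le2^{j+1}\ell$;
\item[(b)] $\dist(u-u',F_j)\le4\varepsilon$ if $u,u'$ share a cell of $\mP_{j-1}$;
\item[(c)] $2^jd_j\le4D(\varepsilon)$;
\item[(d)] every cell of $\mP_J$ has diameter at most $6\varepsilon$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $E_j$ be a subspace of dimension $r_j=r(\varepsilon2^{j/2})$ that is within $\varepsilon2^{j/2}$ of every $\phi(z)$. Let $\Pi_j$ be the projection onto $E_j^\perp$. Let $I$ be the least $j\ge0$ with $r_j\le2^j$, and put $J=I+1$. Since $r_{2q}=0$, we have $J+1\le2q+2\le3\ell$.

Write $u\in U$ as the mean of a probability distribution on $\phi(Z)$. The average $\bar u$ of $2^j$ independent samples satisfies
\[
 \E\|\Pi_j(u-\bar u)\|^2\le 2^{-j}(\varepsilon2^{j/2})^2=\varepsilon^2 .
\]
Take a sample that attains this bound, and move its points to the net. We obtain a list of $2^j$ net points whose average $\tilde u$ satisfies $\|\Pi_j(u-\tilde u)\|\le2\varepsilon$. For $j\le I$, fix one such list and call it label $j$ of $u$.

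Next, take an $\varepsilon$-net of the unit ball of $E_I$ with at most $(3/\varepsilon)^{r_I}\le(6N)^{2^I}$ points. Label $J$ of $u$ is a point of this net within $\varepsilon$ of the projection of $u$ onto $E_I$.

Let $\mP_j$ group the points that have equal labels $0,\dots,j$. Counting labels gives (a). Put $F_0=E_0$, and $F_j=E_{j-1}$ for $j\ge1$. Property (b) follows from $\|\Pi_0u\|\le\varepsilon$ if $j=0$, and from the common label $j-1$ otherwise. Labels $I$ and $J$ together give (d).

For $j<I$ we have $2^j<r_j$, so $2^jr_j\le D(\varepsilon)$. If $I\ge1$, then $2^Ir_I\le2^Ir_{I-1}\le2D(\varepsilon)$. If $I=0$, then $r_0\in\{0,1\}$ and $r_0\le D(\varepsilon)$. Thus $2^jr_j\le2D(\varepsilon)$ for all $j\le I$, which gives (c).
\end{IEEEproof}

Each day, the algorithm prunes an active set $\mA\subseteq\mS_k$ in phases $q=1,\dots,Q$. Phase $q$ uses the partitions for $\varepsilon_q$. Each cell that meets $u(\mA)$ is represented by its first active schedule, in a fixed ordering. A \emph{link} of level $j$ is a pair $(\bx,\bx')$ in which $\bx$ represents a cell of $\mP_j$ and $\bx'$ represents its parent in $\mP_{j-1}$. Its vector is $v=u(\bx)-u(\bx')$.

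Both ends of a link are feasible today. Hence $\ip\theta v$ can be measured without bias in one day: draw a fair sign $\sigma$, run $\bx$ if $\sigma=1$ and $\bx'$ otherwise, and form $Y=2\sigma y_k$. We call this a \emph{probe}.

Each pair $(q,j)$ keeps its own record of probes $(v_i,Y_i)$, which is initially empty. It defines
\begin{equation}\label{ridge}
 W=\beta_j\,\mathrm{Id}+\sum\nolimits_iv_iv_i^{\top},\qquad \hat\theta_{q,j}=W^{-1}\sum\nolimits_iY_iv_i,
\end{equation}
where $\beta_j=2^{j+5}\ell$. A link is \emph{uncertain} if
\begin{equation}\label{uncertain}
 \beta_j\ip{v}{W^{-1}v}>64\varepsilon_q^2 .
\end{equation}
For $\bx\in\mA$, let $v_j(\bx)$ be the vector of the link attached to the cell of $\mP_j$ that contains $u(\bx)$. The policy is Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Chained elimination on day $k$}\label{alg}
\begin{algorithmic}[1]
\Require $\mS_k$, $c_k$, and the records of earlier days
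\State $\mA\gets\{\bx\in\mS_k:c_k(\bx)\le\min_{\mS_k}c_k+2\}$.
\For{$q=1,\dots,Q$}
 \If{some link of $\mA$ is uncertain}
  \State Probe the first such link, and let $j$ be its level.
  \State Add the probe to record $(q,j)$ and end the day.
 \EndIf
 \State $\hat V(\bx)\gets c_k(\bx)+\sum_j\ip{\hat\theta_{q,j}}{v_j(\bx)}$ for $\bx\in\mA$.
 \State $\mA\gets\{\bx\in\mA:\hat V(\bx)\le\min_{\mA}\hat V+150\ell\varepsilon_q\}$.
\EndFor
\State Run any schedule in $\mA$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}
\begin{theorem}[Regret of chained elimination]\label{thm-upper}
Under Assumptions~\ref{as-data}--\ref{as-hilbert}, Algorithm~\ref{alg} satisfies, for every $\varepsilon\in[1/N,1]$,
\[
 R_N\le C\ell\Big(N\varepsilon+\ell^3\frac{D(\varepsilon)}{\varepsilon}\Big).
\]
\end{theorem}

\begin{IEEEproof}
Up to logarithms, level $j$ needs $2^jd_j/\varepsilon^2$ probes, and Lemma~\ref{lem-chain}(c) bounds this product. Appendix A contains the full argument.
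\end{IEEEproof}

The next theorem shows that $D$ is the right quantity for each feature map individually.

\begin{theorem}[Minimax regret of a Hilbert ball]\label{thm-minimax}
Let $\mF$ consist of all functions allowed by Assumption~\ref{as-hilbert}, and let
\[
 \varepsilon^*=\inf\{\varepsilon>0:D(\varepsilon)\le N\varepsilon^2\}.
\]
In the nondegenerate case $\varepsilon^*>N^{-1/2}$,
\[
 cN\varepsilon^*\le R_N^*(\mF)\le C\ell^4N\varepsilon^* .
\]
\end{theorem}

\begin{IEEEproof}
For the upper bound, apply Theorem~\ref{thm-upper} with $\varepsilon=\min\{1,2\varepsilon^*\}$, where $D(\varepsilon)\le N\varepsilon^2$. The lower bound is proved in Appendix B.
\end{IEEEproof}

\begin{theorem}[Minimax regret of ObRO]\label{thm-obro}
Let $\mF=\mN(f^0)$ be as in \eqref{nbhd}, and let Assumption~\ref{as-data} hold.
\begin{itemize}
\item[(a)] There is a policy with $R_N\le C_1N^{3/4}(\ln N)^{7/4}$ for all $T$, all daily data and all $f\in\mF$. The constant $C_1$ depends only on $\delta$, $L$ and the Lipschitz constant of $f^0$.
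\item[(b)] Suppose that $|f^0(a)-f^0(b)|\ge\lambda|a-b|$ for some $\lambda>0$ and all $a,b$, and let $T\ge N^{1/4}$. There is a box-constrained problem with $T$ timeslots on which every policy has $R_N\ge c_1N^{3/4}/8$ for some $f\in\mF$, where $c_1=\min\{(L-1)\lambda/4,\,\delta,\,d,\,1/2\}$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Take $H=\mathbb R\oplus L^2[0,1]$ and $\phi(z)=(1,\mathbf 1_{[0,z]})/\sqrt2$. The function $h=f-f^0$ equals $\ip\theta{\phi(\cdot)}$ for $\theta=\sqrt2\,(h(0),h')$. Since $|h|\le\delta$ and $|h'|\le(L+1)\operatorname{Lip}(f^0)$, we have $\|\theta\|\le B$ for a known $B\ge1$. After dividing all costs and readings by $B$, both assumptions hold.

Now $\|\phi(a)-\phi(b)\|^2=|a-b|/2$, so $\phi(Z)$ has a $\tau$-net with $\lceil\tau^{-2}\rceil$ points. We may therefore take $M\le4N^2$, and $r(\tau)\le2/\tau^2$. Hence
\begin{equation}\label{DLip}
 D(\varepsilon)\le\max_s\frac{2s}{\varepsilon^2s}=\frac2{\varepsilon^2}.
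\end{equation}
Theorem~\ref{thm-upper} with $\varepsilon=\min\{1,(\ell^3/N)^{1/4}\}$ proves (a). Part (b) is proved in Appendix B.
\end{IEEEproof}

\begin{corollary}[Smoothness threshold]\label{cor-sob}
Let $\mF$ be the unit ball of the Sobolev space $H^\alpha([0,1]^p)$, with $\alpha>p/2$. Up to logarithmic factors and constants depending on $\alpha$ and $p$,
\[
 R_N^*(\mF)\asymp
 \begin{cases}
 N^{(2\alpha+p)/(4\alpha)},&p/2<\alpha\le p,\\
 N^{(\alpha+2p)/(2\alpha+2p)},&\alpha\ge p.
 \end{cases}
\]
\end{corollary}

\begin{IEEEproof}
Let $\phi(z)$ represent evaluation at $z$, scaled by a constant so that $\|\phi\|\le1$. It is H\"older continuous, so $M$ is polynomial in $N$. For a subspace $E$, the number $\sup_z\dist(\phi(z),E)$ is the norm of the map $\theta\mapsto\ip\theta{\phi(\cdot)}$ from $E^\perp$ to $C([0,1]^p)$. Its infimum over $\dim E\le n$ is a Gelfand number of the Sobolev embedding, which has order $n^{1/2-\alpha/p}$ \cite{vybiral}. Thus $r(\tau)\asymp\tau^{-2p/(2\alpha-p)}$ for small $\tau$.

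In \eqref{defD}, $s$ then ranges from $1$ to the order of $\varepsilon^{-p/\alpha}$, and the objective has the order of a power of $s$. Hence $D(\varepsilon)\asymp\max\{\varepsilon^{-2p/(2\alpha-p)},\varepsilon^{-2p/\alpha}\}$. Apply Theorem~\ref{thm-minimax}.
\end{IEEEproof}

With pointwise readings, the first exponent is optimal for all $\alpha>p/2$ \cite{scarlett,valko,vakili}. Aggregation therefore changes the exponent exactly when $\alpha>p$.

\section{Posterior sampling solver}\label{secsolver}
Algorithm~\ref{alg} needs no prior, but it maintains sets of schedules that can be exponentially large. This section analyzes a simpler policy, Thompson sampling \cite{thompson}. Each day it draws a function from the current posterior, solves \eqref{problem} for that function, and runs the solution. Ties are broken in a fixed order. The partitions of Lemma~\ref{lem-chain} now enter only the proof.

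\begin{theorem}[Regret of Thompson sampling]\label{thm-ts}
Let Assumption~\ref{as-hilbert} hold with $\theta$ drawn from any prior on the unit ball. Let the noises be as in Assumption~\ref{as-data}, with known laws. Let the daily problems be drawn i.i.d.\ from a finite list of problems with finite feasible sets, where the problems, the noises and $\theta$ are mutually independent. For every $\varepsilon\in[1/N,1]$, the regret of Thompson sampling, averaged over the prior and the daily problems, is at most
\[
 C\ell\Big(N\varepsilon+\sqrt{\ell ND(\varepsilon)}\Big).
\]
For priors on $\mN(f^0)$, it is $O(N^{3/4}(\ln N)^{5/4})$.
\end{theorem}

\begin{IEEEproof}
The daily regret splits along the partitions, and each part is charged to the information gained about one cell. Appendix C contains the full argument.
\end{IEEEproof}

\begin{remark}
The bound does not depend on the length of the list or on the sizes of the feasible sets, and the operator need not know the distribution of the days. For a prior on PWL functions and a mixed-integer linear description of the daily problem, each day requires one mixed-integer linear program with a single function scenario. The theorem assumes exact posterior samples and exact solutions. We make no claim about the time needed to compute them.
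\end{remark}

\section{Application in BESS charging scheduling}\label{seccase}
\subsection{Scheduling with daily degradation readings}
The BESS model of \cite{song} minimizes voltage deviation plus degradation, subject to power flow, voltage, power and state-of-charge constraints. The degradation of battery $i$ in a timeslot is an unknown function $f_i\in\mN(f_i^0)$ of its depth of discharge.

Prescribe the state of charge at the start and end of each day, so that the days do not interact. For $n$ batteries, let $Z$ consist of $n$ disjoint intervals, and regard a schedule as a list of $nT$ operating points. The network constraints and the day's load and generation define $\mS_k$. The voltage term defines $c_k$, and \eqref{reading} is one noisy measurement of the wear of the whole fleet.

Taking the direct sum of $n$ feature maps in the proof of Theorem~\ref{thm-obro}(a) changes only constants that depend on $n$. Thus, for a fixed fleet and noise level, the expected excess cost per day falls below $\varepsilon$ after $\varepsilon^{-4}$ days, up to constants and logarithms. This holds for every network, every time resolution, and every sequence of load profiles fixed in advance.

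The reference curve tested in \cite{song} is $9.62z-4.7z^2$ for depths $z\in[0,0.2]$. Its slope is at least $7.74$, so Theorem~\ref{thm-obro}(b) applies to this uncertainty set after rescaling. That lower bound is a worst case over scheduling problems, and a particular network may be easier.

\subsection{Degradation with several stress factors}
Aging also depends on quantities such as temperature and state of charge. A Lipschitz function of $p$ factors has $\varepsilon^{-p}$ degrees of freedom at accuracy $\varepsilon$, and pointwise readings need about $\varepsilon^{-2-p}$ rounds \cite{ksu}. Theorem~\ref{thm-obro} might suggest that aggregation merely squares the number of degrees of freedom, giving $\varepsilon^{-2-2p}$ days. This is false for $p\ge3$.

\begin{theorem}[Several factors]\label{thm-multi}
Let $\mF$ be the set of functions $[0,1]^p\to[-1,1]$ that are $1$-Lipschitz in the maximum norm, and let $\rho=2+p+p^2/2$. For all sufficiently large $N$, depending on $p$,
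\[
 R_N^*(\mF)\ge\frac{N^{1-1/\rho}}{4\ln N}.
\]
\end{theorem}

\begin{IEEEproof}
Features of height much smaller than $\varepsilon$ can cancel the trace that larger features leave in the readings. The construction is in Appendix B.
\end{IEEEproof}

\section{Conclusion}\label{secconclu}
We have determined, up to logarithms, the worst-case cost of learning an objective function from one total-cost reading per day. It is $N^{3/4}$ for the ObRO set with a reference slope bounded away from zero and at least $N^{1/4}$ timeslots. For nondegenerate Hilbert balls it is governed by the aggregate dimension \eqref{defD}. We have not determined the exact rate for fewer timeslots, for vanishing noise, or for Lipschitz functions of several variables.

\section*{Appendix A: Proof of Theorem \ref{thm-upper}}
We first bound the estimation error and the number of probes.

\begin{lemma}\label{lem-conf}
With probability at least $1-1/N$, every link that is formed on any day in any phase $q$, and is not uncertain, satisfies $|\ip{\hat\theta_{q,j}-\theta}{v}|\le24\varepsilon_q$.
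\end{lemma}

\begin{IEEEproof}
For each day $k$ and phase $q$, introduce an independent copy $(\sigma_{k,q},\xi_{k,q})$ of that day's sign and noise. Use it if day $k$ ends with a probe in phase $q$. The phase is selected before the sign and noise are drawn, so the law of the process is unchanged.

Fix $q$, and condition on all copies that belong to phases below $q$. Those phases read and write only their own records, and the daily data are fixed. Hence the days that reach phase $q$, their active sets and their links are now deterministic. Test \eqref{uncertain} uses no values $Y_i$. By induction on the day, the dates and links of all probes in phase $q$ are deterministic as well.

For a probe of $(\bx,\bx')$, the error is
\[
 \eta=Y-\ip\theta v=\sigma\ip{\theta}{u(\bx)+u(\bx')}+2\sigma\xi .
\]
Under the conditioning, these errors are independent and satisfy $\E e^{\lambda\eta}\le e^{4\lambda^2}$.

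Fix a day and a link of level $j$, and put $w^2=\ip v{W^{-1}v}$. By \eqref{ridge},
\[
 \ip{\hat\theta_{q,j}-\theta}{v}=-\beta_j\ip{\theta}{W^{-1}v}+\sum\nolimits_i\eta_i\ip{v_i}{W^{-1}v}.
\]
The first term has absolute value at most $\sqrt{\beta_j}\,w$. Since $\sum_i\ip{v_i}{W^{-1}v}^2\le w^2$, the second exceeds $2\sqrt{\beta_j}\,w$ in absolute value with probability at most $2e^{-\beta_j/4}$. By Lemma~\ref{lem-chain}(a), the probability that this happens for some link of this day, phase and level is at most
\[
 2\exp(2^{j+1}\ell-2^{j+3}\ell)\le2(6N)^{-6}.
\]
There are at most $4N^3$ triples of day, phase and level, so the total failure probability is below $1/N$. Outside this event the error is at most $3\sqrt{\beta_j}\,w$. This is at most $24\varepsilon_q$ when \eqref{uncertain} fails.
\end{IEEEproof}

\begin{lemma}\label{lem-count}
Phase $q$ makes at most $24\ell^3D(\varepsilon_q)/\varepsilon_q^2$ probes.
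\end{lemma}

\begin{IEEEproof}
Suppose that record $(q,j)$ ends with $m\le N$ entries. We take determinants on the span of $F_j$ and the recorded vectors. Adding $v$ multiplies $\det W$ by $1+\ip v{W^{-1}v}$. Since $64\varepsilon_q^2/\beta_j\le1$, test \eqref{uncertain} gives
\[
 \ln\det(W/\beta_j)\ge32m\varepsilon_q^2/\beta_j .
\]
By Fischer's inequality, $\det(W/\beta_j)$ is at most the product of the determinants of its diagonal blocks on $F_j$ and $F_j^\perp$. The first block has eigenvalues at most $1+4N/\beta_j\le e^\ell$. The second is the identity plus a positive semidefinite matrix, whose trace is at most $16m\varepsilon_q^2/\beta_j$ by Lemma~\ref{lem-chain}(b). Thus
\[
 \ln\det(W/\beta_j)\le d_j\ell+16m\varepsilon_q^2/\beta_j .
\]
These two bounds and Lemma~\ref{lem-chain}(c) yield
\[
 m\le\frac{\beta_jd_j\ell}{16\varepsilon_q^2}\le\frac{8\ell^2D(\varepsilon_q)}{\varepsilon_q^2}.
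\]
There are at most $3\ell$ levels.
\end{IEEEproof}

\textit{Proof of Theorem \ref{thm-upper}:}
Since $|\ip\theta{u(\bx)}|\le1$, the initial active set contains an optimal schedule, and its members have excess cost at most $4$. The failure event of Lemma~\ref{lem-conf} therefore contributes at most $4$ to $R_N$. We work outside that event.

Suppose that a day passes phase $q$ without a probe, and let $\bx^\circ$ represent the root cell $U$. The link vectors telescope, so Lemma~\ref{lem-chain}(d) gives
\[
 \Big\|\sum\nolimits_jv_j(\bx)-u(\bx)+u(\bx^\circ)\Big\|\le6\varepsilon_q
\]
for all $\bx\in\mA$. Hence
\[
 |\hat V(\bx)+\ip\theta{u(\bx^\circ)}-V_k(f,\bx)|\le(72\ell+6)\varepsilon_q\le75\ell\varepsilon_q .
\]
By induction on $q$, the optimal schedule survives the pruning, and every survivor has excess at most $300\ell\varepsilon_q$. So every schedule active at the start of phase $q$ has excess at most $600\ell\varepsilon_q$. This also holds for $q=1$.

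A day that passes all phases, or ends in a phase with $\varepsilon_q<\varepsilon$, has excess at most $600\ell\varepsilon$. By Lemma~\ref{lem-count}, the other days contribute at most
\[
 \sum_{q:\,\varepsilon_q\ge\varepsilon}600\ell\varepsilon_q\cdot\frac{24\ell^3D(\varepsilon_q)}{\varepsilon_q^2}\le C\ell^4\frac{D(\varepsilon)}{\varepsilon}.
\]
Adding the contributions proves the theorem. \hfill$\blacksquare$

\section*{Appendix B: Proofs of the lower bounds}
All three lower bounds use one testing lemma, of a kind that is standard for linear and combinatorial bandits \cite{dani,cohen}. Throughout, the known cost cancels $f^0$, and the contribution of $f^0$ is subtracted from the readings.

\begin{lemma}\label{lem-test}
Let each feasible schedule define numbers $a_{b,i}(\bx)$, for $1\le b\le s$ and $1\le i\le m$, with $\sum_i|a_{b,i}(\bx)|\le1$ for every $b$. Draw $i_b\in\{1,\dots,m\}$ and $\omega_b\in\{\pm1\}$ independently and uniformly. Suppose that the cost and the mean reading both equal
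\[
 -\kappa\sum\nolimits_{b=1}^s\omega_ba_{b,i_b}(\bx)
\]
with $\kappa>0$, that the value $-\kappa s$ is always attainable, and that the noise is standard Gaussian. If $\kappa^2N\le m/4$, then every policy has average regret at least $\kappa sN/2$.
\end{lemma}

\begin{IEEEproof}
Fix $b$ and the parameters of the other blocks. Let $P_{i,\omega}$ be the law of the history when $(i_b,\omega_b)=(i,\omega)$. Let $P_0$ be its law when term $b$ is deleted from the mean. By the chain rule for relative entropy,
\[
 \mathrm{KL}(P_0\|P_{i,\omega})=\frac{\kappa^2}2\,\E_0\sum\nolimits_ka_{b,i}(\bx^k)^2 .
\]
The average of this over $(i,\omega)$ is at most $\kappa^2N/(2m)\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

The variable $X_{i,\omega}=\omega\sum_ka_{b,i}(\bx^k)$ lies in $[-N,N]$, and its expectation under $P_0$ averages to zero over $\omega$. So its expectation under $P_{i,\omega}$ averages to at most $N/2$. Block $b$ contributes $\kappa(N-X_{i_b,\omega_b})$ to the regret. Summing over $b$ gives the claim.
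\end{IEEEproof}

\begin{lemma}\label{lem-dual}
For $0<\tau<1$, there are $r(\tau)$ points $z_i\in Z$ and vectors $g_i\in H$ with $\|g_i\|\le1/\tau$ and $\ip{g_i}{\phi(z_j)}=\mathbf 1\{i=j\}$.
\end{lemma}

\begin{IEEEproof}
For a list of $n\ge0$ vectors in $\phi(Z)$, consider its Gram determinant divided by $\tau^{2n}$. The empty list has value $1$. The determinant is the product of the squared distances of the vectors from the spans of their predecessors. Split $\phi(Z)$ into finitely many sets of diameter at most $\tau/2$. All the distances are at most $1$, and all but boundedly many are at most $\tau/2$. So the ratio tends to zero uniformly as $n\to\infty$, and by compactness it has a maximizer.

Adding a vector cannot increase the ratio. Hence the span of the maximizer is within $\tau$ of every $\phi(z)$, and $n\ge r(\tau)$. Deleting a vector cannot increase the ratio either. Hence each vector is at distance at least $\tau$ from the span of the others, and the dual basis has norms at most $1/\tau$.
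\end{IEEEproof}

\textit{Proof of the lower bound in Theorem \ref{thm-minimax}:}
Let $N^{-1/2}<\varepsilon<\varepsilon^*$, so that $D(\varepsilon)>N\varepsilon^2>1$. Let $s_0$ attain the maximum in \eqref{defD}, and put $\tau=\varepsilon\sqrt{s_0}$ and $r=r(\tau)$. Then $r\ge\max\{2,s_0\}$ and $\tau<1$. Set
\[
 s=\min\{s_0,\lfloor r/2\rfloor\}\ge s_0/3,\qquad m=\lfloor r/(2s)\rfloor\ge r/(4s).
\]
These choices give $s^2m\ge D(\varepsilon)/12>N\varepsilon^2/12$.

Select $2sm$ of the points in Lemma~\ref{lem-dual}, and name them $z_{b,i}^\pm$. Differences of dual vectors give $g_{b,i}$ of norm at most $2/\tau$, such that $\ip{g_{b,i}}{\phi(\cdot)}$ is $\pm1$ at $z_{b,i}^\pm$ and zero at the other selected points. Use $T=s$ timeslots, and let timeslot $b$ choose any of the points $z^\pm_{b,i}$. Put
\[
 \theta=-\gamma\sum\nolimits_b\omega_bg_{b,i_b},\qquad\gamma=\varepsilon/7 .
\]
Lemma~\ref{lem-test} applies with $a_{b,i}(\bx)=\ip{g_{b,i}}{\phi(x_b)}$ and $\kappa=\gamma/s$, because $\kappa^2N<12m/49<m/4$. The average regret is thus at least $\gamma N/2$.

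The signs are independent, so $\E\|\theta\|^2\le4\gamma^2s/\tau^2\le4/49$. Hence $\|\theta\|>1$ with probability less than $1/8$. The regret never exceeds $2\gamma N$, so some $\theta$ with $\|\theta\|\le1$ has regret at least $\gamma N/4$. Let $\varepsilon$ increase to $\varepsilon^*$. \hfill$\blacksquare$

\textit{Proof of Theorem \ref{thm-obro}(b):}
Put $s=\lceil N^{1/4}\rceil\le T$, $\gamma=c_1/s$, and $I_b=[(b-1)/s,(b-\frac12)/s]$ for $b=1,\dots,s$. Let $h$ be linear on $I_b$, with value $\omega_b\gamma$ at the left end and $-\omega_b\gamma$ at the right end. Interpolate linearly between the intervals, and extend by a constant after the last one. Then $|h|\le\min\{\delta,d\}$ and $\operatorname{Lip}(h)\le4\gamma s\le(L-1)\lambda$. Hence $f^0+h\in\mN(f^0)$.

Confine $\lfloor T/s\rfloor$ timeslots to each $I_b$. Fix the remaining ones at the midpoint of $I_1$, where $h=0$. Map each $I_b$ increasingly and affinely onto $[-1,1]$, and let $a_{b,1}(\bx)$ be the average image of its $\lfloor T/s\rfloor$ timeslots. Lemma~\ref{lem-test} applies with $m=1$ and
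\[
 \kappa=\gamma\lfloor T/s\rfloor/T\in[\gamma/(2s),\gamma/s],
\]
since $\kappa^2N\le c_1^2N/s^4\le1/4$. The average regret is at least $\gamma N/4\ge c_1N^{3/4}/8$. \hfill$\blacksquare$

\textit{Proof of Theorem \ref{thm-multi}:}
Implied constants may depend on $p$. Put
\[
 \varepsilon=\frac{N^{-1/\rho}}{\ln N},\qquad \eta=A\,\varepsilon^{1+p/2}\sqrt{\ln(1/\varepsilon)},
\]
where $A\ge1$ is a large constant. For large $N$ we have $\eta\le\varepsilon\le1/6$.

Choose points $z_b^\pm$, $1\le b\le K$, in $[0,\frac13]\times[0,1]^{p-1}$ at mutual distance at least $2\varepsilon$, with $K\asymp\varepsilon^{-p}$. Choose points $\zeta_j^\pm$, $1\le j\le m$, in $[\frac23,1]\times[0,1]^{p-1}$ at mutual distance at least $2\eta$, with $m\asymp\eta^{-p}$.

There are sign vectors $w^1,\dots,w^m\in\{\pm1\}^K$ with $\varepsilon|\ip{w^i}{w^j}|/K\le\eta$ for all $i\ne j$. Indeed, by Hoeffding's inequality, random vectors fail with probability at most $m^2\exp(-K\eta^2/(2\varepsilon^2))$, which is below $1$ for large $A$. Define
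\[
 h_i(z_b^\pm)=\mp\varepsilon w^i_b,\qquad
 h_i(\zeta_j^\pm)=\pm\frac{\varepsilon\ip{w^i}{w^j}}{K}\,\mathbf 1\{j\ne i\}.
\]
These values are $1$-Lipschitz on the chosen points. By Lipschitz extension and truncation to $[-1,1]$, we may regard $h_i$ and $-h_i$ as members of $\mF$.

There are $2m$ feasible schedules $(j,\sigma)$, with $\sigma=\pm1$, each having $2K$ timeslots. Schedule $(j,\sigma)$ visits $z_b^{\sigma w_b^j}$ once for each $b$, and spends $K$ timeslots at $\zeta_j^\sigma$. The average of $\omega h_i$ over it is exactly $-\frac\varepsilon2\,\omega\sigma\mathbf 1\{i=j\}$. Moreover,
\[
 \frac{\varepsilon^2N}{m}\asymp N\varepsilon^\rho\big(\ln(1/\varepsilon)\big)^{p/2}\to0 .
\]
For large $N$, Lemma~\ref{lem-test} with $s=1$ and $\kappa=\varepsilon/2$ gives regret at least $\varepsilon N/4$. \hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem \ref{thm-ts}}
\begin{lemma}\label{lem-trace}
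Let $a,v$ be finitely valued random vectors in $H$ with $\E\|a\|^2\le1$. Suppose that $v$ is always within $4\varepsilon$ of a fixed subspace of dimension $n$, and put $\Sigma=\E vv^\top$. Then
\[
 |\E\ip av|\le4\varepsilon+\sqrt{n\,\E\ip a{\Sigma a}}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ project onto eigenvectors for the $n$ largest positive eigenvalues of $\Sigma$, or for all of them if there are fewer. Among projections of rank at most $n$, it minimizes $\E\|v-\Pi v\|^2$. This quantity is therefore at most $16\varepsilon^2$, and $|\E\ip a{v-\Pi v}|\le4\varepsilon$. For the remaining part, write
\[
 \ip a{\Pi v}=\ip{\Sigma^{1/2}a}{\Sigma^{-1/2}\Pi v},
\]
note that $\E\|\Sigma^{-1/2}\Pi v\|^2\le n$, and apply the Cauchy--Schwarz inequality.
\end{IEEEproof}

\textit{Proof of Theorem \ref{thm-ts}:}
For a parameter $\vartheta$, consider the schedule that is optimal for $\vartheta$ on a random day. Let $\bar u(\vartheta)\in U$ and $\bar c(\vartheta)$ be the expectations, over the day, of its vector $u$ and its known cost. Both maps take finitely many values.

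Fix a day $k$, and condition on the earlier problems, samples and readings. The true parameter $\theta$ and the sample $\theta'$ are then i.i.d. Put $u^*=\bar u(\theta)$ and $u'=\bar u(\theta')$. Since $\E\bar c(\theta')=\E\bar c(\theta)$, the expected regret of the day is
\begin{equation}\label{tsreg}
 \E\ip\theta{u'-u^*}=-\E\ip\theta{u^*-\E u^*}.
\end{equation}
This is at most $2$, which settles the case $\varepsilon>1/2$. Otherwise, increase $\varepsilon$ by a factor of at most $2$ so that it equals some $\varepsilon_q$, and apply Lemma~\ref{lem-chain}.

Let $G_j$ be the cell of $\mP_j$ that contains $u^*$. Define
\[
 v_j=\E[u^*|G_j]-\E[u^*|G_{j-1}],\quad a_j=\E[\theta|G_j]-\E\theta .
\]
By Lemma~\ref{lem-chain}(d), $u^*-\E u^*$ is within $6\varepsilon$ of $\sum_jv_j$. Each $v_j$ has mean zero and is a function of $G_j$, so $\E\ip\theta{v_j}=\E\ip{a_j}{v_j}$. It is an average of differences of points in one cell of $\mP_{j-1}$, so it lies within $4\varepsilon$ of $F_j$. It is also a martingale increment of $u^*$, so
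\[
 \E v_jv_j^\top\preceq\E u^*u^{*\top}=\E u'u'^\top .
\]
Since $u'$ is independent of $a_j$ and $\E\|a_j\|^2\le1$, Lemma~\ref{lem-trace} bounds \eqref{tsreg} by
\begin{equation}\label{tsday}
 6\varepsilon+\sum\nolimits_{j=0}^J\Big(4\varepsilon+\sqrt{d_j\,\E\ip{a_j}{u'}^2}\Big).
\end{equation}

Given $\theta'$, the reading $y_k$ is a variable in $[-1,1]$ plus independent noise. It is thus sub-Gaussian about its mean, with variance proxy $2$. Conditioning also on $G_j$ shifts its mean by $\ip{a_j}{u'}$, because the day's problem is independent of $(\theta,\theta')$. By the Donsker--Varadhan formula, the squared shift is at most four times the relative entropy of the second law with respect to the first. Hence
\[
 \E\ip{a_j}{u'}^2\le4I_{k,j},
\]
where $I_{k,j}$ is the mutual information of $G_j$ and $y_k$, given $\theta'$ and the observed history.

Now remove the conditioning. The variable $G_j$ is the same function of $\theta$ on all days. The chain rule and Lemma~\ref{lem-chain}(a) give $\sum_k\E I_{k,j}\le\ln|\mP_j|\le2^{j+1}\ell$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem-chain}(c),
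\[
 \sum\nolimits_k\E\sqrt{4d_jI_{k,j}}\le\sqrt{4Nd_j2^{j+1}\ell}\le\sqrt{32\ell ND(\varepsilon)} .
\]
Summing \eqref{tsday} over the days, with $J+1\le3\ell$, proves the general bound. For $\mN(f^0)$, use the scaling from Theorem~\ref{thm-obro}, the estimate \eqref{DLip}, and $\varepsilon=\min\{1,(\ell/N)^{1/4}\}$. \hfill$\blacksquare$

\end{document}
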